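\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,algoruled,lined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
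\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Causal Discovery with Unobserved Variables and Measurement Error under Local Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear causal model with both unobserved confounders and measurement error is known to be identifiable from its mixing matrix up to a direct ordered grouping (DOG) equivalence class. That result assumes acyclicity, a minimal number of confounders, and a faithfulness condition that can comprise exponentially many rank constraints. We prove identifiability under a strictly weaker faithfulness condition, without minimality or acyclicity, and we describe the equivalence class exactly. A second version of the condition is entirely local and permits total effects to vanish. It holds for all nonzero coefficients when the diagram has no undirected cycle of length less than seven. For acyclic models we recover the class with $(\kappa+1)^{d+1}$ times a polynomial number of operations, where $d$ is the largest in-degree and $\kappa$ is the number of choices within one ordered group. Finally, we show that deciding the presence of a single edge is NP-hard under randomized reductions, even when every rank is generic, and that the linear dependence of the exponent on $d$ is optimal under the randomized exponential time hypothesis.
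\end{abstract}

\end{frontmatter}

\section{Introduction}

In a linear causal model with independent non-Gaussian noise, the observational distribution determines the mixing matrix that maps the noise terms to the data. If the model is acyclic and fully observed, this matrix determines the causal structure, whatever the values of the coefficients \citep{shimizu2006}. When some common causes are hidden, or some variables are recorded with error, several structures can share one mixing matrix. One then needs an assumption that selects among them, and a method for finding the selected ones.

\citet{hoyer2008} and \citet{saleh2020} described the competing structures under latent confounding, and \citet{zhang2018} gave conditions for identifiability under measurement error. \citet{adams2021} characterized when a partially observed acyclic model is uniquely identifiable, and \citet{tramontano2024} did so for individual effects. Building on \citet{yang2022}, \citet{yang2024} combined confounding and measurement error in the linear latent variable structural equation model with measurement error (LV-SEM-ME). The sharper part of their main result, Theorem~3(b), identifies an acyclic LV-SEM-ME with probability one up to its direct ordered grouping (DOG) equivalence class. It requires a recoverable mixing matrix, a minimal number of confounders, and generic ranks for submatrices indexed by arbitrary sets of ancestors. Their algorithm takes time exponential in the number of variables, even for sparse diagrams.

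Later work has enlarged the model class while keeping strong genericity assumptions. \citet{dai2026} characterize distributional equivalence for arbitrary latent structure and cycles, and recover the class when all ranks in the mixing matrix are generic. \citet{cai2026} recover the sparsest acyclic confounded model from cumulants, for generic parameters. \citet{boush2026} give sufficient conditions for generic identifiability of the coefficients of a known cyclic graph with latent variables, assuming that no total effect vanishes.

In this work we show that most of this genericity is unnecessary for the LV-SEM-ME. A cancellation between structural equations can do harm only if the resulting identity has no more terms than the longest equation involved. We call the exclusion of such cancellations \emph{local faithfulness}. Theorem~\ref{thm:main} gives the exact equivalence class under two versions of this condition. Neither version requires minimality or acyclicity, and there is no further exceptional set of parameters. One version is strictly weaker than the faithfulness condition of \citet{yang2024}, so their Theorem~3(b) follows as a special case. The other allows total effects to vanish. It implies that non-Gaussian canonical models without undirected cycles of length less than seven are identifiable within that family with none of their three assumptions.

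We also determine how the cost of recovery depends on the in-degree. Theorem~\ref{thm:alg} finds the class in polynomial time for bounded in-degree, and for logarithmic in-degree in acyclic models with ordered groups of bounded size. Theorem~\ref{thm:hard} gives matching conditional lower bounds. These hold when all ranks are generic, so they also apply in the broader setting of \citet{dai2026}.

For generic coefficients, equivalence without minimality or acyclicity is already within the scope of \citet{dai2026}, who also allow latent variables with parents. What is new here is the weaker faithfulness requirement, the explicit form of the class, and the two complexity results. Several of our tools come from elsewhere. Optimal sparsification of a matrix whose minors are all generic is due to \citet{hoffman1984}, and the greedy construction of sparsest bases to \citet{coleman1986}. Our exchanges are pivots on the bisimplicial edges of \citet{golumbic1978}. The use of an algebra of matrices with a prescribed zero pattern in a sparsity argument appears in \citet{lachapelle2022}. Sparsity as a substitute for faithfulness was studied by \citet{raskutti2018}, and our counting argument for diagrams without short cycles is in the spirit of \citet{tanner1981}.

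Section~\ref{sec:model} defines the model. Section~\ref{sec:id} contains the identification results, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:hard} the lower bounds. Section~\ref{sec:conc} concludes, and the appendix contains all proofs.

\section{Model Description}\label{sec:model}

\paragraph{Notations} Let $\sY$ be the set of observed variables and $\sZ$ the set of measured variables. Each $Z_i\in\sZ$ is seen only through $X_i=Z_i+N_{X_i}$. Put $\sU=\sY\cup\sZ$ and $p=|\sU|$. From now on, a \emph{variable} is a member of $\sU$. Unobserved root causes are called \emph{confounders} and form the set $\sH$. We write $\bW_K^J$ for the submatrix of $\bW$ with rows $K$ and columns $J$.

\begin{definition}[Model]\label{def:model}
A \emph{model} has a set $\sC$ of \emph{cogent} variables, with $\sY\subseteq\sC\subseteq\sU$. The other variables are \emph{mleaf} (measured leaf) variables. Each variable $v$ has a parent set $Pa(v)\subseteq(\sC\cup\sH)\setminus\{v\}$, and
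\begin{equation}\label{eq:sem}
v=\sum_{u\in Pa(v)}c_{vu}u+\beta_vN_v\quad(v\in\sC),\qquad
v=\sum_{u\in Pa(v)}c_{vu}u\quad(v\notin\sC).
\end{equation}
All displayed coefficients are nonzero, and the system has a unique solution. The confounders, the noise terms $N_v$ and the measurement errors are jointly independent. The \emph{diagram} has an edge $u\to v$ for each $u\in Pa(v)$. The model is \emph{canonical} if every confounder has at least two children and every cogent measured variable has a child in $\sU$.
\end{definition}

The acyclic canonical models are the canonical LV-SEM-MEs of \citet{yang2024}. As in that paper, the noise of an mleaf variable is absorbed into its measurement error. Such a model is called \emph{minimal} if no acyclic canonical model with the same mixing matrix has fewer confounders. We allow directed cycles and do not assume minimality.

The \emph{sources} are the $n$ members of $\sN=\sH\cup\{N_v:v\in\sC\}$. Solving \eqref{eq:sem} expresses the variables in terms of the sources through a $p\times n$ \emph{mixing matrix} $\bW$. The data $(X,Y)$ have the \emph{overall mixing matrix} obtained by appending to $\bW$ one unit column for each measurement error. We define
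\[
\dim M=(\text{number of edges of }M)-|\sH|.
\]
For a canonical model, this counts the free coefficients after the scale of each source has been fixed.

\paragraph{Problem description} We are given $\sY$, $\sZ$ and the distribution of the data, and we seek all models compatible with them. The following assumption is that of \citet{yang2024}.

\begin{assumption}[Separability]\label{as:sep}
The distribution of the data determines the overall mixing matrix, apart from the order and the scale of its columns.
\end{assumption}

Deleting one unit column per measurement then gives $\bW$. Relabeling or rescaling sources does not affect a diagram, so we regard competing models as having the same sources and the same $\bW$. They may disagree on which sources are confounders and which measured variables are cogent.

\section{Identification Analysis}\label{sec:id}

We first state our faithfulness assumptions and compare them with earlier ones. We then define the equivalence class and show that it is the extent of identifiability.

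\subsection{Identification Assumptions}

A \emph{term} is a variable or a source. The row space $\sR$ of $[\bI,-\bW]$ consists of all linear identities among the terms. A \emph{relation} is a nonzero $\rho\in\sR$. Its coefficient at a term $x$ is $\rho(x)$, and its \emph{length} is $|\rho|=|\supp\rho|$. A relation is \emph{elementary} if its support does not strictly contain the support of another relation.

Fix a model $M$. For a cogent variable $v$ put $b(v)=N_v$ and $Fa(v)=Pa(v)\cup\{v\}$. For an mleaf variable put $b(v)=v$ and $Fa(v)=Pa(v)$. We call $Fa(v)$ the \emph{family} of $v$. The term $b(v)$ occurs only in the equation of $v$, and we call it \emph{private}. Let $\sB$ be the set of private terms.

The equation of $v$ is a relation $a_v$ with support $\{b(v)\}\cup Fa(v)$. We scale it so that $a_v(b(v))=1$, and let $\bA$ be the matrix with rows $a_v$. These $p$ rows are independent, so they form a basis of $\sR$, and every relation has the expansion
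\begin{equation}\label{eq:expand}
\rho=\sum_{v\in R(\rho)}\rho(b(v))\,a_v,\qquad R(\rho)=\{v:\rho(b(v))\neq0\}.
\end{equation}
In particular, every equation is elementary. Since $|\sC|=n-|\sH|$, we also have
\begin{equation}\label{eq:dim}
\sum_{v\in\sU}|a_v|=p+n+\dim M.
\end{equation}
For a set $R$ of variables, write $Fa(R)=\bigcup_{v\in R}Fa(v)$.

\begin{definition}[Regular relation]\label{def:regular}
A relation $\rho$ with $R=R(\rho)$ is \emph{regular} for $M$ if
\[
|\rho|>\max_{v\in R}|a_v|\qquad\text{or}\qquad|\rho|\ge1+|Fa(R)|.
\]
\end{definition}

The second alternative says that at most $|R|-1$ terms cancel in \eqref{eq:expand}, which is the number one expects from combining $|R|$ equations. The first alternative permits any number of cancellations, as long as the result is longer than each equation used.

\begin{assumption}[Local faithfulness]\label{as:loc}
Every elementary relation is regular.
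\end{assumption}

Let $S(v)$ be the support of row $v$ of $\bW$. A source \emph{reaches} $v$ if it has a directed path to $v$ after the edges $N_u\to u$ are added to the diagram. A model is \emph{conventionally faithful} if $S(v)$ contains every source that reaches $v$, for all $v$. A relation is \emph{nested} if one of its variables $v$ satisfies $S(u)\subseteq S(v)$ for all of its variables $u$. The equations of a conventionally faithful model are nested.

\begin{assumption}[Ancestral local faithfulness]\label{as:anc}
The model is conventionally faithful, and every nested elementary relation is regular.
\end{assumption}

We compare these assumptions with two earlier conditions. In an acyclic model, let $An(v)$ be the set of proper ancestors of $v$, each identified with its source when it indexes a column. Let $PP(v)$ consist of the cogent ancestors of $v$ and the mleaf variables $u\neq v$ with $Pa(u)\subseteq An(v)$. The \emph{LV-SEM-ME faithfulness} of \citet{yang2024} includes the following requirement: for every $v$, every $J\subseteq An(v)$ and every $K\subseteq PP(v)$, the rank of $\bW^J_{K\cup\{v\}}$ is the least size of a set that meets all directed paths from $J$ to $K\cup\{v\}$. We call a model \emph{rank faithful} if every submatrix of $\bW$ has the largest rank attainable on its diagram. This holds for almost all coefficients, and it is the kind of condition used by \citet{adams2021} and \citet{dai2026}.

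The \emph{girth} of a diagram is the length of its shortest cycle when directions are ignored. Two opposite edges count as a cycle of length two.

\begin{proposition}\label{prop:weak}
\begin{enumerate}[(a)]
\item For acyclic models, LV-SEM-ME faithfulness implies Assumption~\ref{as:anc}.
\item Rank faithfulness implies Assumptions~\ref{as:loc} and~\ref{as:anc}.
\item Every model of girth at least seven satisfies Assumption~\ref{as:loc}, whatever its degrees and coefficients.
\end{enumerate}
\end{proposition}

\begin{example}\label{ex:paths}
Join $Y_1$ to $Y_2$ by three internally disjoint directed paths of four edges each, with measured inner nodes and path products $1,-1,1$. The model is conventionally faithful and has girth eight, so both of our assumptions hold. For an inner node $Z$ of the third path, $\bW^{\{Y_1,Z\}}_{\{Z,Y_2\}}$ has rank one, although its generic rank is two. Hence the implications in (a) and (b) are strict. If the third path is deleted, Assumption~\ref{as:loc} still holds and conventional faithfulness fails.
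\end{example}

\begin{remark}
Let $d$ be the largest in-degree. An elementary relation that is not regular uses at most $d+2$ equations, and these are connected through common terms. For bounded degrees, Assumption~\ref{as:loc} therefore concerns only $O(p)$ sets of equations, each of bounded size.
\end{remark}

\subsection{Identification Under Local Faithfulness}

\begin{definition}[Extended direct ordered grouping (EDOG)]\label{def:edog}
For each set $\Phi$ that occurs as a family, the \emph{group} $G_\Phi$ consists of
\begin{enumerate}[(1)]
\item the private terms $b(v)$ with $Fa(v)=\Phi$, and
\item the terms $x\in\Phi\setminus\sY$ such that every family containing $x$ contains $\Phi$.
\end{enumerate}
\end{definition}

The groups are disjoint and can be read from the diagram. A term that is not private may belong to no group.

\begin{definition}[EDOG equivalence class]
A \emph{selection} is a set obtained by choosing $|G\cap\sB|$ terms from each group $G$. The class $[M]$ consists of the models with mixing matrix $\bW$ whose private terms form a selection of $M$.
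\end{definition}

\paragraph{Graphical characterization} Under either assumption, exchanging a private term with another term of its group simply interchanges these two terms in the supports of all equations (Lemma~\ref{lem:switch}). Models with the same private terms differ by reversals of disjoint directed cycles, as in \citet{lacerda2008}. For a confounder $x$, the condition in (2) also appears in Theorem~2 of \citet{boush2026}, where the graph is known.

\begin{theorem}\label{thm:main}
Let $M$ be a model, possibly cyclic and not necessarily minimal, that satisfies Assumption~\ref{as:loc} (resp.\ Assumption~\ref{as:anc}).
\begin{enumerate}[(a)]
\item Every model (resp.\ every conventionally faithful model) $M'$ with the same mixing matrix has $\dim M'\ge\dim M$. Equality holds if and only if $M'\in[M]$.
\item Every selection is the set of private terms of a member of $[M]$. Every member satisfies the same assumption as $M$, has the same groups, and is canonical if $M$ is.
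\item The models that have the same mixing matrix and satisfy the same assumption are exactly the members of $[M]$. Thus, under Assumption~\ref{as:sep}, $M$ is identifiable up to its EDOG equivalence class and no further.
\end{enumerate}
\end{theorem}

For diagrams without short cycles, separability also follows from the structure. Here constants count as Gaussian.

\begin{corollary}\label{cor:girth}
Let $M$ and $M'$ be canonical models of girth at least seven whose sources and measurement errors are non-Gaussian. If they induce the same distribution of the data, then $M'\in[M]$. If in addition $M$ is acyclic, has no measured root, and has no mleaf variable with exactly one parent, then $M'=M$ up to relabeling and rescaling of the sources.
\end{corollary}

\begin{example}\label{ex:hex}
Take three confounders and three mleaf variables, with
\[
Z_1=H_2-H_3,\qquad Z_2=H_3-H_1,\qquad Z_3=H_1-H_2.
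\]
The girth is six, the groups are singletons, and the dimension is three. A second model of dimension three treats $H_2$ and $H_1$ as the noise terms of $Z_1$ and $Z_2$, and sets $Z_3=-Z_1-Z_2$. So seven cannot be replaced by six in Proposition~\ref{prop:weak}(c). No relation here is shorter than an equation, so the strict inequality in Definition~\ref{def:regular} cannot be relaxed either. The first model does satisfy Assumption~\ref{as:anc}. Together with Example~\ref{ex:paths}, this shows that neither of our assumptions implies the other.
\end{example}

\subsection{Acyclic Models Without Minimality}

For an acyclic model, consider the following operations within a group.
\begin{itemize}
\item A \emph{center switch} exchanges the roles of a cogent measured variable and an mleaf variable. A \emph{noise switch} exchanges the roles of a noise term and a confounder.
\item A \emph{conversion} applies if the group contains both $v$ and $N_v$. It makes $v$ an mleaf variable, and makes $N_v$ a confounder whose children are $v$ and the former children of $v$.
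\item An \emph{inverse conversion} applies if the group contains an mleaf variable $z$ and a confounder $h$, contains no cogent variable and no noise term, and there is no path $h\to w\to z$. It makes $h$ the noise term of $z$, and $z$ inherits the other children of $h$.
\end{itemize}
Let $k_+$ and $k_-$ be the numbers of groups that admit a conversion and an inverse conversion, respectively.

\begin{proposition}\label{prop:acyclic}
Let $M$ be acyclic and satisfy Assumption~\ref{as:loc} or~\ref{as:anc}.
\begin{enumerate}[(a)]
\item The acyclic members of $[M]$ are exactly the models reached by these operations. Their numbers of confounders are exactly the integers from $|\sH|-k_-$ to $|\sH|+k_+$.
\item If $M$ is canonical and minimal, the minimal acyclic members are those reached by center and noise switches. They form the DOG equivalence class of \citet{yang2024}.\footnote{Their Condition~2 is formulated for models without measurement error and mentions only cogent children. For the joint model we let it range over all children, as their proofs do.}
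\end{enumerate}
\end{proposition}

Propositions~\ref{prop:weak}(a) and~\ref{prop:acyclic}(b) show that Theorem~\ref{thm:main} contains Theorem~3(b) of \citet{yang2024}. Dropping minimality matters even for small diagrams.

\begin{example}
Take the chain $Y_1\to Y_2\to Y_3$, an mleaf variable $Z$ with parents $Y_1$ and $H$, and the edge $H\to Y_3$, with generic coefficients. This model is not minimal, because $H$ can be regarded as the noise of $Z$. Doing so creates the false edges $Z\to Y_3$ and $Y_1\to Y_3$, and raises the dimension from four to five. The two families that contain $H$ are incomparable, so $[M]=\{M\}$. Theorem~\ref{thm:main} identifies the true model, including its confounder.
\end{example}

\section{Algorithm}\label{sec:alg}

The class can be exponentially large, so we represent it by one member and its groups. Algorithm~\ref{alg:main} works with lists $\sL_l$, $l=1,2,\dots$, that have the following property.
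\begin{quote}
(L) Every member of $\sL_l$ is a regular relation of length at most $l$, and $\sL_l$ contains a multiple of every equation of $M$ of length at most $l$.
\end{quote}

\subsection{Listing Short Relations}\label{sec:list}

\paragraph{General models} For every set of at most $l$ terms, compute the subspace of $\sR$ supported on that set, and keep a generator if the subspace has dimension one. This lists all elementary relations of length at most $l$. Under Assumption~\ref{as:anc}, discard those that are not nested.

\paragraph{Acyclic models under Assumption~\ref{as:anc}} For each row support $\Omega$ of $\bW$, take the rows $u$ with $S(u)=\Omega$, and the columns $s\in\Omega$ such that every row support containing $s$ contains $\Omega$. If there is such a column, these rows and columns form a \emph{block}. If a block has an observed row, remove its other rows. Let $\kappa$ be the largest product of the number of rows and the number of columns of a block, with $\kappa=1$ if there are no blocks. For a minimal model, the blocks correspond to the ancestral ordered groups of \citet{yang2024} that have a cogent variable.

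For each variable $v$, start with $\rho$ equal to row $v$ of $[\bI,-\bW]$, and visit the blocks in order of decreasing $|\Omega|$. If $\rho$ vanishes on the columns of the current block, move on. Otherwise branch over the following options:
\begin{itemize}
\item leave $\rho$ unchanged;
\item choose a row $u\neq v$ and a column $s$ of the block, and subtract the multiple of row $u$ of $[\bI,-\bW]$ that makes $\rho(s)=0$.
\end{itemize}
Abandon any path that needs more than $l-1$ branchings. The list $\sL_l$ consists of the resulting relations that are elementary, nested and of length at most $l$.

\subsection{Recovering the Equivalence Class}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$\bW$ and the set $\sY$. Minima over empty sets are $\infty$.}
Let $\sL$ be the first of the lists $\sL_1,\sL_2,\dots$ that spans $\sR$.\;
Let $\omega$ be the least total length of $p$ independent members of $\sL$.\;
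\For{each term $x\notin\sY$}{
Let $\lambda(x)$ be the least length of a member of $\sL$ that contains $x$.\;
Let $\omega(x)$ be the least total length of $p-1$ independent members that avoid $x$.\;
Accept $x$ if $\lambda(x)+\omega(x)=\omega$.\;}
Scan the accepted terms by decreasing $\lambda$. Keep a term if its column in $[\bI,-\bW]$ is independent of the columns already kept.\;
Reduce $[\bI,-\bW]$ to the identity on the kept columns.\;
Match each kept source to a distinct variable that occurs in its row.\;
\KwOut{The resulting model and its groups.}
\caption{Recovery of the EDOG equivalence class.}\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} tests which terms can be private in a shortest system of equations, and then assembles a selection from them. It does not need to know the in-degree.

\begin{theorem}\label{thm:alg}
Let $M$ have largest in-degree $d$ and satisfy Assumption~\ref{as:loc} or~\ref{as:anc}. With the corresponding lists, Algorithm~\ref{alg:main} returns a member of $[M]$ and its groups.
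\begin{enumerate}[(a)]
\item With the general lists, it uses $(p+n)^{d+O(1)}$ arithmetic operations.
\item If $M$ is acyclic and satisfies Assumption~\ref{as:anc}, then with the second construction it uses $(\kappa+1)^{d+1}(p+n)^{O(1)}$ operations.
\end{enumerate}
If $M$ is acyclic, an acyclic member with the fewest confounders is found within the same bounds.
\end{theorem}

\paragraph{Computational complexity} The algorithm of \citet{yang2024} tries every combination of one row and one column per block. With $m$ blocks, this gives up to $\kappa^m$ candidate models. Part (b) replaces $m$ in the exponent by $d+1$, under weaker assumptions.

\section{Hardness of Recovery}\label{sec:hard}

The \emph{direct effect problem} has as input a rational matrix $\bW$, the set $\sY$, and two observed variables. It is promised that $\bW$ comes from an acyclic, canonical, minimal and rank faithful model whose overall mixing matrix has no zero or proportional columns. The question is whether the first variable is a parent of the second. By Theorem~\ref{thm:main} and Proposition~\ref{prop:acyclic}, the input determines the answer.

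Let $L$ be the input length in bits. The \emph{randomized exponential time hypothesis} states that, for some $\varepsilon>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{\varepsilon N})$.

\begin{theorem}\label{thm:hard}
\begin{enumerate}[(a)]
\item Unless $\mathrm{NP}=\mathrm{RP}$, the direct effect problem has no polynomial-time algorithm. This holds already for $\kappa=2$ and $\sH=\emptyset$, and also for $\kappa=2$ and $\sZ=\emptyset$.
\item Under the randomized exponential time hypothesis, neither of these two cases can be solved in time $2^{o(p)}L^{O(1)}$ or $2^{o(d)}L^{O(1)}$. Moreover, the unrestricted problem cannot be solved in time $f(d)L^{o(d)}$ for any function $f$.
\end{enumerate}
\end{theorem}

Thus the exponent in each part of Theorem~\ref{thm:alg} is optimal up to a constant factor. The hard instances with $\sZ=\emptyset$ are ordinary mediation models. A treatment acts on an outcome through parallel mediators, each confounded with the outcome, and the question is whether the treatment also acts directly.

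\section{Conclusion}\label{sec:conc}

We showed that the identification of linear models with confounding and measurement error requires only that certain short identities do not arise by accident. Minimality and acyclicity can be dropped, and the equivalence class still has an explicit description in terms of families in the diagram. The cost of finding the class is exponential in the in-degree, and this is unavoidable under a standard complexity hypothesis.

Our results take the exact mixing matrix as input and assume that unobserved variables are roots. Finite-sample guarantees, and a version of local faithfulness for unobserved variables with parents, are not addressed here.

\appendix
\section{Proofs}

Throughout, a \emph{perturbation} of $M$ is a sufficiently small change of the nonzero entries of $\bA$. It defines a model with the same diagram, and all nearby coefficient values arise in this way.

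If a source $s$ does not reach $v$, then $W_{vs}=0$ for all coefficients. If it does, then $W_{vs}$ is a nonzero rational function of the coefficients, as one sees by keeping a single simple path and setting the other edge coefficients to zero. Hence $M$ is conventionally faithful if and only if every zero entry of $\bW$ stays zero under all perturbations. It follows that both faithfulness assumptions, like the groups, depend only on the equations and their private terms. They do not depend on which variable each equation is solved for.

\subsection{Proof of Proposition~\ref{prop:weak}}

\begin{lemma}\label{lem:persist}
Let $\rho$ be elementary. Let $K$ be the set of variables in its support and $J$ the set of sources outside its support. If no perturbation increases the rank of $\bW_K^J$, then $\rho$ is regular.
\end{lemma}

\begin{proof}
The relations supported in $\supp\rho$ correspond to the dependencies among the rows of $\bW_K^J$. So such a relation exists after every perturbation. Put $R=R(\rho)$ and $Q=Fa(R)\setminus\supp\rho$. By \eqref{eq:expand}, the rows of $\bA_R^Q$ are dependent after every perturbation. Therefore the nonzero entries of $\bA_R^Q$ contain no matching that covers $R$, since such a matching would make a maximal minor a nonzero polynomial.

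By Hall's theorem, some $R_0\subseteq R$ satisfies $|Fa(R_0)\cap Q|<|R_0|$. A nontrivial combination of the equations in $R_0$ then vanishes on $Q$, so it is supported in $\supp\rho$. As $\rho$ is elementary, $R_0=R$. Hence $|Q|\le|R|-1$, and $|\rho|=|R|+|Fa(R)|-|Q|\ge1+|Fa(R)|$.
\end{proof}

\paragraph{Proof of (a)} Taking $K=\emptyset$ and $|J|=1$ in LV-SEM-ME faithfulness gives conventional faithfulness. Let $\rho$ be nested and elementary, with $K$ and $J$ as in Lemma~\ref{lem:persist}. Among the members of $K$ with the largest row support choose $v$, taking an mleaf variable if possible.

We claim that $S(u)\subseteq An(v)$ for every $u\in K\setminus\{v\}$. This is immediate if $v$ is an mleaf variable. If $v$ is cogent, it can fail only when $N_v\in S(u)$. In that case $S(u)=S(v)$, so $u$ is cogent by the choice of $v$. Then $u$ and $v$ are ancestors of each other, which is impossible.

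The claim gives $K\setminus\{v\}\subseteq PP(v)$. If $v$ is cogent, it also gives $\rho(N_v)\ne0$, so $N_v\notin J$. Thus the columns of $\bW_K^J$ outside $An(v)$ vanish for all coefficients. By assumption, the rank of the remaining submatrix is the size of a set that meets all the relevant paths. Splitting each path at its first node in that set factors the submatrix through the set, for all coefficients. So the rank cannot increase, and Lemma~\ref{lem:persist} applies.

\paragraph{Proof of (b)} The $1\times1$ submatrices give conventional faithfulness, and Lemma~\ref{lem:persist} applies to every elementary relation.

\paragraph{Proof of (c)} Consider the bipartite graph that joins the equation of each $v$ to the terms in $Fa(v)$. Each of its edges either joins the equation of $v$ to the term $v$, or corresponds to an edge of the diagram. A cycle of length four or six would therefore give a nonempty closed trail with at most six edges in the diagram. So there is no such cycle. In particular, the families of two different variables share at most one term.

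Let $\rho$ be a relation and $R=R(\rho)$, and let $v\in R$ maximize $|a_v|$. Let $z$ be the number of terms of $Fa(v)$ outside $\supp\rho$, and let $y$ be the number of terms of $Fa(R)\setminus Fa(v)$ inside $\supp\rho$. Then
\[
|\rho|=|a_v|+(|R|-1-z)+y.
\]
Each of the $z$ cancelled terms lies in the family of another member of $R$, and each such family contains at most one of them. Hence $z\le|R|-1$.

If $|\rho|\le|a_v|$, then $z=|R|-1$ and $y=0$. The other families thus meet $Fa(v)$ in distinct terms. A term of $Fa(R)\setminus Fa(v)$ would have to cancel, so it would lie in two of these families and close a cycle of length six. Therefore $Fa(R)=Fa(v)$ and $|\rho|=1+|Fa(R)|$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma turns a basis of $\sR$ into a model. The second describes the shortest bases, and the third analyzes a single exchange.

\begin{lemma}\label{lem:dict}
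Let $\sB'$ be a set of terms disjoint from $\sY$. Suppose that $\sR$ has a basis $(a'_b)_{b\in\sB'}$ that restricts to the identity matrix on $\sB'$. The models with mixing matrix $\bW$ and private terms $\sB'$ correspond to the bijections $\mu:\sB'\cap\sN\to\sU\setminus\sB'$ with $a'_s(\mu(s))\neq0$ for all $s$. At least one such model exists. If one of them is acyclic, it is the only one.
\end{lemma}

\begin{proof}
The restriction of $\sR$ to the coordinates $\sU$ is an isomorphism, so the basis matrix is invertible on the columns $\sU$. The columns in $\sB'\cap\sU$ are unit vectors. Hence the block with rows $\sB'\cap\sN$ and columns $\sU\setminus\sB'$ is invertible, and a nonzero term of its determinant gives a bijection $\mu$.

Given $\mu$, solve $a'_s$ for $\mu(s)$ when $s\in\sB'\cap\sN$, and solve $a'_z$ for $z$ when $z\in\sB'\cap\sU$. This is a uniquely solvable system of the form \eqref{eq:sem}, with confounders $\sN\setminus\sB'$ and mixing matrix $\bW$. Conversely, by \eqref{eq:expand}, the equations of any model with private terms $\sB'$ are the $a'_b$. Finally, two bijections differ by a permutation, and each nontrivial cycle of that permutation is a directed cycle in both diagrams.
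\end{proof}

\begin{lemma}\label{lem:basis}
A basis of $\sR$ that consists of relations regular for $M$ has total length at least $\sum_v|a_v|$. If equality holds, the basis can be indexed as $(\rho_v)_{v\in\sU}$ so that, for each $v$, we have $|\rho_v|=|a_v|$, and any term $x\notin\sY$ that occurs in $\rho_v$ and in no other member lies in $G_{Fa(v)}$.
\end{lemma}

\begin{proof}
Write the basis as the rows of $\mathbf{T}\bA$. Since $\mathbf{T}$ is invertible, its rows can be indexed so that $T_{vv}\ne0$, that is, $v\in R(\rho_v)$, for every $v$. Either alternative in Definition~\ref{def:regular} gives
\[
|\rho_v|\ge\max_{u\in R(\rho_v)}|a_u|\ge|a_v|.
\]
This proves the inequality.

Suppose that equality holds. Then $|\rho_v|=|a_v|$ for all $v$, so the first alternative fails. The second gives $|Fa(R(\rho_v))|\le|Fa(v)|$. Therefore
\begin{equation}\label{eq:pattern}
T_{vu}\neq0\quad\Longrightarrow\quad Fa(u)\subseteq Fa(v).
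\end{equation}
The matrices that satisfy \eqref{eq:pattern} form an algebra containing the identity. By the Cayley--Hamilton theorem, $\mathbf{T}^{-1}$ satisfies \eqref{eq:pattern} as well.

Let $x\notin\sY$ occur only in $\rho_v$. Then $a_u(x)=(\mathbf{T}^{-1})_{uv}\,\rho_v(x)$, so every equation $a_u$ that contains $x$ has $Fa(u)\supseteq Fa(v)$. Since $\rho_v(x)\ne0$, one such $u$ lies in $R(\rho_v)$, and \eqref{eq:pattern} gives $Fa(u)=Fa(v)$ for it. If $x=b(u)$, then $x$ satisfies (1) of Definition~\ref{def:edog}. Otherwise it satisfies (2).
\end{proof}

\begin{lemma}\label{lem:switch}
Let $M$ satisfy Assumption~\ref{as:loc} (resp.~\ref{as:anc}). Let $x\notin\sB$ lie in the group of $b(v)$, and let $\sigma$ be the transposition of $x$ and $b(v)$. There is a model $M'$ with mixing matrix $\bW$ and private terms $\sigma(\sB)$. Its equations have the supports $\sigma(\supp a_u)$, $u\in\sU$, and it satisfies the same assumption.
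\end{lemma}

\begin{proof}
Put $a'_v=a_v/a_v(x)$, and $a'_u=a_u-a_u(x)a'_v$ for $u\ne v$. This basis restricts to the identity on $\sigma(\sB)$, so Lemma~\ref{lem:dict} gives $M'$. Whenever $a_u(x)\ne0$, we have $Fa(v)\subseteq Fa(u)$. Hence
\begin{equation}\label{eq:nofill}
\supp a'_u\subseteq\sigma(\supp a_u)\qquad\text{for all }u.
\end{equation}

Now perturb $M'$, and eliminate $b(v)$ from the other equations by means of the perturbed $a'_v$. By \eqref{eq:nofill}, only equations with $x\in Fa(u)$ are affected, and the results are supported in the sets $\supp a_u$. After rescaling, they form a perturbation of $M$ with the same row space as the perturbed $M'$. So an entry of $\bW$ that stays zero under perturbations of $M$ also stays zero under perturbations of $M'$. Thus $M'$ is conventionally faithful if $M$ is.

It follows that the $a'_u$ are elementary (resp.\ elementary and nested), and so they are regular for $M$. By Lemma~\ref{lem:basis}, their total length is at least $\sum_u|a_u|$. This forces equality in \eqref{eq:nofill}.

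It remains to show that a relation $\rho$ is regular for $M'$ exactly when it is regular for $M$. Let $R$ and $R'$ index the equations used in its two expansions. They agree outside $v$, and the family belonging to $a'_u$ is $\sigma(Fa(u))$. Suppose first that they contain some $u\neq v$ with $x\in Fa(u)$. Then $Fa(v)\subseteq Fa(u)$, so the presence of $v$ affects neither quantity in Definition~\ref{def:regular}. Otherwise $\rho(x)=\rho(b(v))a_v(x)$, and so $R=R'$. Being elementary and being nested depend only on $\bW$, which completes the proof.
\end{proof}

\paragraph{Proof of the theorem} The transposition in Lemma~\ref{lem:switch} fixes $\sY$ and maps every group to itself. So $M'$ has the same groups and selections as $M$, and by \eqref{eq:dim} the same dimension. A model is canonical exactly when every term outside $\sB\cup\sY$ occurs in at least two equations, and this property is also preserved. Every selection is reached from $\sB$ by finitely many exchanges, and models with the same private terms have the same equations. This proves (b), and shows that every member of $[M]$ has dimension $\dim M$.

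Let $M'$ be as in (a). Its equations form a basis of elementary (resp.\ elementary and nested) relations, so they are regular for $M$. Lemma~\ref{lem:basis} and \eqref{eq:dim} give $\dim M'\ge\dim M$. If equality holds, index the equations of $M'$ as in that lemma. The private term of $\rho_v$ lies outside $\sY$ and occurs in no other equation, so it belongs to the group of $b(v)$. These $p$ terms are distinct and hence form a selection. This proves (a).

If $M'$ satisfies the same assumption as $M$, then (a) applies in both directions. The dimensions are equal, and so $M'\in[M]$. Together with (b), this proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:girth}}

We use the following result \citep[Theorem~1]{eriksson2004}. Suppose that two linear mixtures of independent non-Gaussian variables have the same distribution, and that neither mixing matrix has a zero column or two proportional columns. Then the two matrices agree up to the order and scale of their columns.

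Up to sign, the columns of the overall mixing matrix are the columns of $[\bI,-\bW]$ indexed by the terms outside $\sY$. Invertible row operations turn them into the corresponding columns of $\bA$. For private terms, these are distinct unit vectors. The others have at least two nonzero entries, because the model is canonical. No two of the latter have the same support, because two families share at most one term. The same holds for $M'$, so the two models have the same mixing matrix. Proposition~\ref{prop:weak}(c) and Theorem~\ref{thm:main}(c) give $M'\in[M]$.

Suppose that some $x\notin\sB$ lies in a group $G_\Phi$. It occurs in the families of two variables, and both contain $\Phi$. Hence $\Phi=\{x\}$, so $x$ is a measured root or the only parent of an mleaf variable. If this is excluded, $\sB$ is the only selection, and Lemma~\ref{lem:dict} gives uniqueness. \qed

\subsection{Proof of Proposition~\ref{prop:acyclic}}

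\paragraph{Proof of (a)} Let $u\ne v$ be cogent. A group $G_\Phi$ cannot contain both a term from $\{u,N_u\}$ and a term from $\{v,N_v\}$. Otherwise $u,v\in\Phi\subseteq Fa(u)\cap Fa(v)$, which gives the cycle $u\to v\to u$. So in an acyclic model, each group has a \emph{type} $(c,e)\in\{0,1\}^2$, where $c$ counts its cogent variables and $e$ its noise terms. In type $(1,1)$, the noise term belongs to the cogent variable. The difference $c-e$ is the number of variables in the group minus the number of its private terms, so it is constant on $[M]$. Between two acyclic members, a group therefore keeps its type or changes between $(0,0)$ and $(1,1)$.

By Lemma~\ref{lem:switch}, center and noise switches only relabel the diagram. The two conversions are the exchanges of $N_v$ with $v$ and of $z$ with $h$, with every equation still solved for the same variable. A conversion creates no cycle.

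Consider the exchange of $z$ with $h$ in a group $G$ of type $(0,0)$. It creates a cycle exactly when a child $w\ne z$ of $h$ is an ancestor of $z$. Let $q$ be the last node before $z$ on a path from $w$. Then $q\in Fa(z)\subseteq Fa(w)$, and acyclicity forces $q=w$. So a cycle is created exactly when there is a path $h\to w\to z$. We call such a $w$ an \emph{obstruction} for $G$. The choice of $z$ and $h$ is immaterial, since the mleaf variables of $G$ have the same parents and its confounders have the same children.

An obstruction $w$ cannot share a group with $N_w$. Otherwise $w\in Fa(z)$ gives $Fa(w)\subseteq Fa(z)$, and $h\in Fa(w)$ gives the reverse inclusion. Then $N_w\in G$, contrary to the type of $G$. This argument does not use acyclicity. An exchange between types $(1,1)$ and $(0,0)$ in another group changes only the edges that leave its two terms. It therefore neither creates nor destroys an obstruction for $G$.

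Consequently the permitted operations can be carried out independently in different groups, and they always give acyclic models. Conversely, let $M'\in[M]$ be acyclic. We reach its private terms by center and noise switches in the groups that keep their type, and one exchange of the above kind in every other group. By Lemma~\ref{lem:dict}, the model reached is $M'$. If one of these exchanges had an obstruction, performing it last would show that $M'$ has a cycle. So all of them are permitted. Each conversion adds one confounder and each inverse conversion removes one, which gives the stated range.

\paragraph{Proof of (b)} Minimality gives $k_-=0$. Hence the minimal members are those in which no group changes its type. In an acyclic model, Definition~\ref{def:edog} reads as follows.
\begin{itemize}
\item An mleaf variable $z$ shares a group with a measured parent $x$ exactly when $Pa(z)\setminus\{x\}\subseteq Pa(x)$, and $Pa(z)\subseteq Pa(w)$ for every other child $w$ of $x$.
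\item A confounder $h\in Pa(v)$ shares a group with $N_v$ exactly when $Pa(v)\cup\{v\}\subseteq Pa(w)$ for every other child $w$ of $h$.
\end{itemize}
These are the negations of Conditions~1 and~2 of \citet{yang2024}. Our center and noise switches are therefore the ones that generate their DOG equivalence class. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

\paragraph{Correctness under (L)} A regular relation of length at most $l$ uses only equations of length at most $l$. So the first list that spans $\sR$ has $l=\max_v|a_v|\le d+2$, and it contains all equations of $M$. By Lemma~\ref{lem:basis}, $\omega=\sum_v|a_v|$.

When $\lambda(x)+\omega(x)$ is finite, it is the total length of a basis in which $x$ occurs exactly once. It is therefore at least $\omega$. The equations of $M$ show that every term in $\sB$ is accepted. By Lemma~\ref{lem:basis}, every accepted term $x$ lies in a group $G_\Phi$ and has $\lambda(x)=1+|\Phi|$.

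The columns of $[\bI,-\bW]$ have the same dependencies as those of $\bA$. For $x\in G_\Phi$, column $x$ of $\bA$ is supported on the rows $u$ with $Fa(u)\supseteq\Phi$. The private terms supply all unit vectors. Hence, once the terms with $\lambda>j$ have been scanned, the kept columns span exactly the coordinates $u$ with $|a_u|>j$. Modulo this span, the accepted columns of a group with $1+|\Phi|=j$ span exactly the coordinates $u$ with $Fa(u)=\Phi$. These coordinate sets are disjoint for different groups. So the scan keeps $|G_\Phi\cap\sB|$ terms from each group, and the kept terms form a selection. By Lemma~\ref{lem:dict}, the output belongs to $[M]$.

The quantities $\omega$ and $\omega(x)$ are minimum weights of independent sets of given size in a linear matroid, so the greedy algorithm computes them. All steps after the listing take $|\sL|(p+n)^{O(1)}$ operations. The general lists satisfy (L) by construction and take $(p+n)^{l+O(1)}$ operations to build. This proves (a).

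\paragraph{The lists for acyclic models} The final filter ensures that every listed relation is regular. We show that each equation of length at most $l$ is found. By conventional faithfulness, each cogent variable $u$ lies in a block together with $N_u$. By acyclicity, distinct cogent variables have distinct row supports. So a block has at most one cogent variable, and no cogent row was removed.

Let $r_u$ be row $u$ of $[\bI,-\bW]$, and let $\tilde a_v=a_v/a_v(v)$. We follow a path of the search along which
\[
\rho=\tilde a_v+\sum_{u\in P}c_{vu}r_u,
\]
where $P$ is the set of cogent parents of $v$ whose blocks have not yet been processed. This holds at the start, because both sides lie in $\sR$ and agree on $\sU$.

Let $s$ be a column of the current block, whose row support is $\Omega$. If $u\in P$ and $r_u(s)\ne0$, then $S(u)\supseteq\Omega$. The order of the blocks gives $|S(u)|\le|\Omega|$, so $u$ is the cogent variable of the current block. There are thus two cases.
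\begin{itemize}
\item The block contains some $u\in P$. Then $\rho(N_u)=c_{vu}r_u(N_u)\ne0$, and the option $(u,N_u)$ subtracts exactly $c_{vu}r_u$.
\item The block contains no member of $P$. We leave $\rho$ unchanged. A branching occurs only if $a_v$ contains a source of this block.
\end{itemize}
Each branching is charged to a different term of $a_v$ other than $v$. So the path has at most $|a_v|-1$ branchings, and it ends at $\tilde a_v$. This proves (L). Each search has at most $(\kappa+1)^{l-1}\le(\kappa+1)^{d+1}$ paths, which proves (b).

Finally, let $M$ be acyclic. Take a selection with as many variables as possible in every group. By Proposition~\ref{prop:acyclic}, it defines an acyclic member, namely one in which all conversions have been made. Applying every available inverse conversion gives an acyclic member with the fewest confounders. These steps take polynomial time. \qed

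\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from Subset Sum: given positive integers $x_1,\dots,x_m,t$, decide whether some of the $x_i$ add up to $t$. The construction is related to spike matroids, whose connection with subset sums is known \citep[see][]{hlineny2006}.

\paragraph{Reduction to at most one solution} The isolation lemma of \citet{mulmuley1987} states the following. If independent uniform weights $w_i\in\{1,\dots,2m\}$ are placed on $m$ items, then any fixed nonempty collection of subsets has a unique lightest member with probability at least $1/2$. For $w=0,\dots,2m^2$, form the instance with items $(2m^2+1)x_i+w_i$ and target $(2m^2+1)t+w$. Its solutions are the original solutions of weight $w$.

If the original instance has no solution, neither does any new one. Otherwise, with probability at least $1/2$, some new instance has exactly one solution. It thus suffices to distinguish no solution from exactly one. We run the assumed algorithm on every new instance, stop it at its time bound, and accept if any run reports a solution.

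\paragraph{Construction} Split the items into $k$ nonempty parts of size at most $\lceil m/k\rceil$. Put $\Lambda=1+\sum_ix_i$ and $\tau=k\Lambda+t$. Let $D_j$ be the set of numbers obtained by adding $\Lambda$ to a subset sum of part $j$. Define $\bW$ by
\[
Y_0=N_0,\qquad Z_{j,s}=sN_0+N_j\quad(1\le j\le k,\ s\in D_j),\qquad Y_*=\tau N_0+\sum_{j=1}^kN_j+N_*,
\]
where $Y_0,Y_*$ are observed and the $Z_{j,s}$ are measured. For any choice of $s_j\in D_j$, write $Z_j=Z_{j,s_j}$ and $\gamma=\tau-\sum_js_j$. Then $\bW$ is the mixing matrix of the model with $Y_0=N_0$ and
\[
Z_j=s_jY_0+N_j,\qquad Z_{j,s}=Z_j+(s-s_j)Y_0\quad(s\ne s_j),\qquad Y_*=\sum_jZ_j+\gamma Y_0+N_*.
\]
If the instance has a unique solution, take the $s_j$ from it, so that $\gamma=0$. If it has none, take any $s_j$, so that $\gamma\ne0$. Thus $Y_0$ is a parent of $Y_*$ exactly when there is no solution. The model is acyclic and canonical. It is minimal because $\sH=\emptyset$. The columns of its overall mixing matrix have distinct nonempty supports.

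\paragraph{Rank faithfulness} Let $\bA_0$ be the restriction of $\bA$ to the columns $Y_0,Z_1,\dots,Z_k,Y_*$, which are the terms that are not private. Up to sign, its rows are
\[
Y_0,\qquad Z_j+(s-s_j)Y_0\quad\bigl(s\in(D_j\cup\{0\})\setminus\{s_j\}\bigr),\qquad\sum_jZ_j+\gamma Y_0-Y_*.
\]
We call these the first row, the middle rows and the last row. Up to sign, the minors of $\bW$ are maximal minors of $[\bI,-\bW]$, and the maximal minors of $\bA$ are minors of $\bA_0$. The maximal minors of $[\bI,-\bW]$ and of $\bA$ differ by a common nonzero factor. It therefore suffices to show that a square submatrix of $\bA_0$ is nonsingular whenever its nonzero entries contain a perfect matching.

Expand its determinant repeatedly along rows or columns with a single nonzero entry. This preserves the existence of a perfect matching. If anything remains, every row and column has at least two nonzero entries. The first row and the column $Y_*$ are then absent. The columns are $Y_0$ and $Z_j$ for $j$ in a nonempty set $I$, and every remaining middle row has its index in $I$.
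\begin{itemize}
\item Suppose that the last row is absent. Each $j\in I$ needs two middle rows, so $2|I|\le|I|+1$ and $|I|=1$. The determinant is $\pm(s-s')$ with $s\ne s'$.
\item Suppose that the last row is present. Each $j\in I$ has exactly one middle row, say with parameter $s'_j\ne s_j$. Put $s'_j=s_j$ for $j\notin I$. The determinant is $\pm(\tau-\sum_js'_j)$. If some $s'_j=0$, then $\sum_js'_j<k\Lambda\le\tau$. Otherwise, a zero determinant would give a solution with values $(s'_j)\ne(s_j)$, and there is none.
\end{itemize}
So the model is rank faithful, and the promise holds.

\paragraph{The case $\sZ=\emptyset$} We use the duality between measurement error and confounding of \citet{yang2022}. Reverse all edges, declare the $Z_j$ observed, and let the former mleaf variables be confounders, each with two children. Entries of a mixing matrix are sums over directed paths, so the new mixing matrix is $\bW^\top$ and the new model is rank faithful. Its columns are the rows of $\bW$, which are nonzero and pairwise nonproportional. It is minimal, since with $\sZ=\emptyset$ the size of the mixing matrix fixes the number of confounders. The question becomes whether $Y_*$ is a parent of $Y_0$.

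\paragraph{The lower bounds} In the first construction, the blocks are $\{Y_0\}\times\{N_0\}$, $\{Y_*\}\times\{N_*\}$ and $\{Z_{j,s}:s\in D_j\}\times\{N_j\}$. In the second they are transposed. For $k=m$, both constructions have polynomial size, $\kappa=2$, and $d,p\le2m+2$. Since Subset Sum is NP-complete, this proves (a).

The standard reduction from 3-SAT to Subset Sum uses a number of items linear in the size of the formula. By the sparsification lemma \citep{ipz2001}, the randomized exponential time hypothesis therefore gives a $\delta>0$ such that Subset Sum has no bounded-error algorithm running in time $2^{\delta m}$ times a polynomial in its input length. The choice $k=m$ now gives the first claim of (b). For constant $k$, the first construction has $k\le d\le k+1$ when $k\ge2$, and $L$ is at most $2^{m/k}$ times a polynomial in the length of the Subset Sum instance. A running time $f(d)L^{o(d)}$ would then contradict the bound for a sufficiently large constant $k$. \qed

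\end{document}
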